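# Hypostatic jamming in the parity machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz, Hwang and Urbani argued that the tree parity machine jams like hard spheres, with one contact per weight and a density of small gaps diverging with exponent γ ≈ 0.41. We prove that, for Gaussian patterns and margin bounded away from zero, neither property holds at the SAT/UNSAT point of the machine with two hidden units. The number of contacts per weight stays below one by a constant. The fraction of positive gaps smaller than $a$ is $O(a^{1-\eta})$ for every $\eta>0$, which excludes every positive γ. For any number of hidden units, we prove hypostaticity and a linear bound on small gaps for jamming points drawn from an Edwards ensemble, again at margin bounded away from zero. No replica ansatz is used. The main step shows that the soft modes of an isostatic optimum would produce more nearly optimal states than the model can contain.

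---

Two kinds of jamming are familiar from the spherical perceptron. At positive margin the problem is convex and Gardner's solution is exact [1]. Jamming is then *hypostatic*: there are fewer contacts than weights. At negative margin the replica method predicts *isostatic* jamming, with the gap and force exponents γ ≈ 0.413 and θ ≈ 0.423 of hard spheres [2,3].

Franz, Hwang and Urbani [4] asked whether a hidden layer can change this picture. They argued that isostaticity and continuous replica symmetry breaking lead back to the hard-sphere exponents. Their leading example is the parity machine, which they describe as isostatic and critical for all values of its parameters. They support this with simulations for two hidden units.

The single-layer theory has since been put on firmer ground. Parisi and Zamponi proved the relation between the exponents within the scaling equations [5]. A recent preprint establishes isostaticity and the hard-sphere exponents for the perceptron at margin −1 [6]. Replica calculations have located the threshold of infinitely wide two-layer machines [7], and have found hypostatic glassy jamming in models of nonspherical particles, which carry additional degrees of freedom [8].

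Here we show that the parity machine itself sets a limit on how far the picture of [4] extends. It is a non-convex problem with no additional degrees of freedom, yet at positive margin it is hypostatic in the settings specified below. Complete proofs are in the Supplementary Material (SM).

***Definition.*** There are $K\ge2$ hidden units with disjoint receptive fields of size $n$, so $N=Kn$ weights. There are $M=\lfloor\alpha N\rfloor$ patterns. Unit $i$ has weights $\hat w_i\in S^{n-1}$ and an $M\times n$ pattern matrix $X_i$. All entries are independent $\mathcal N(0,1/n)$, and the labels are absorbed in the patterns. The fields, the margin and the gaps are
$$h_{\mu i}=\sqrt n\,(X_i\hat w_i)_\mu,\qquad \sigma(\hat w)=\min_\mu\prod_i h_{\mu i},\qquad \Delta_\mu=\prod_ih_{\mu i}-\sigma(\hat w).$$

A *jamming point* is a local maximum of $\sigma$ with $\sigma>0$. The global maximum $\sigma_*$ is the SAT/UNSAT point of the sample. We study
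$$z=\frac1N\#\{\mu:\Delta_\mu=0\},\qquad C_h(a)=\frac1N\#\{\mu:0<\Delta_\mu\le a\}.$$
The hard-sphere class has $z\to1$ and $C_h(a)\sim a^{1-\gamma}$, with $N\to\infty$ taken first.

We write *w.o.p.* for "with probability at least $1-e^{-cN}$ for large $N$", where $c>0$ may depend on all fixed parameters.

***Results.***

**Theorem 1.** *Let $K=2$ and fix $\alpha,\sigma_0>0$.*

*(i) There is $\varepsilon>0$ such that, w.o.p., every jamming point with $\sigma\ge\max(\sigma_0,\sigma_*-\varepsilon)$ has*
$$z\le1-\varepsilon .$$

*(ii) For each $\eta\in(0,1)$ there is $C_\eta$ such that, for every fixed $a>0$, w.o.p. every jamming point with $\sigma=\sigma_*\ge\sigma_0$ has*
$$C_h(a)\le C_\eta\,a^{1-\eta}.$$

The second result concerns jamming points below the optimum. Given a locally Lipschitz $\Phi:(0,\infty)\to\mathbb R$, draw a jamming point with probability proportional to $e^{N\Phi(\sigma)}$. We call this an Edwards ensemble, after [9].

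**Theorem 2.** *Fix $K\ge2$, $\alpha,\sigma_0>0$ and $\Phi$.*

*(i) There are $\varepsilon,C>0$ such that, for every fixed $a>0$, w.o.p. the sampled point satisfies $z\le1-\varepsilon$ and $C_h(a)\le Ca$ whenever its margin is at least $\sigma_0$.*

*(ii) Suppose that $\Phi=\beta\log\sigma$ with $\beta>0$, and that $\mathbb P(\sigma_*\ge\sigma_0)\to1$. Then there are $c,C>0$ such that $ca\le\mathbb E\,C_h(a)\le Ca$ for every fixed $a\in(0,1]$ and large $N$. In this sense $\gamma=0$ exactly.*

Hypostaticity is automatic for $\alpha<1$. The theorems apply at every load where a positive margin can be reached, which for $K=2$ is predicted to be possible up to $\alpha\approx4$ [10]. For completeness, SM Sec. VII verifies this for all $K\ge2$ and $\alpha<\pi^2/8\approx1.23$.

***Analytical approach.*** Fixing the signs of the hidden fields [11] splits the problem into convex cells, each containing one jamming point. We deform the patterns in a direction determined by that point and compute the Jacobian of the deformation.

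An isostatic point has of order $\sqrt\tau N$ modes with stiffness below $\tau$ [12]. As a result, shifting the patterns by $\tau$ along the contact forces expands probability by $e^{c\sqrt\tau N}$. Total probability is one, so about this many cells must be mapped to the same deformed sample. An Edwards ensemble allows only a factor $e^{C\tau N}$, which gives the hypostaticity in Theorem 2.

At the optimum we also plant a weak spike, which forces the colliding cells to be close together. Counting nearby sign patterns then gives $e^{C\sqrt\tau\log(1/\tau)N}$, too large by a logarithm. We remove the logarithm by using isostaticity a second time. Nearby isostatic points share almost all their contacts, and a motion preserving those contacts can change the signs of the fields in only a few independent ways.

***Conclusions.*** At positive margin, the SAT/UNSAT point of the two-unit parity machine has neither the contact number nor the gap singularity of hard spheres. The scaling solution of [4] therefore does not describe it.

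The results have four limitations.

- The constant $\varepsilon$ is small and not explicit.
- The end points of the decompression algorithm of [4] need not be nearly optimal or typical of an Edwards ensemble, and we make no claim about them.
- Theorem 1 uses the positive distance between the branches of $h_1h_2\ge\sigma$. The corresponding distance vanishes for $K\ge3$.
- At the optimum we bound $C_h$ only from above, and we do not determine θ.

---

# Supplementary Material

## I. Basic formalism

We write $|\cdot|$ for the Euclidean norm, and set $\langle u,v\rangle=u\cdot v/N$ and $\|u\|^2=\langle u,u\rangle$. Constants $c,C$ depend only on $K,\alpha,\sigma_0$ unless stated otherwise. Small parameters are fixed before $N\to\infty$, and we ignore integer rounding.

Let $X=\operatorname{diag}(X_1,\dots,X_K)$. A vector $y\in\mathbb R^{MK}$ has blocks $y_i\in\mathbb R^M$ and pattern components $y_\mu\in\mathbb R^K$.

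### Cells

A *cell* is a sign array $s=(s_{\mu i})$ with $\prod_is_{\mu i}=1$ for all $\mu$. Define
$$\mathcal D_s=\Big\{y:\ s_{\mu i}y_{\mu i}>0,\ \prod_iy_{\mu i}\ge1\ \text{for all }\mu,i\Big\},\qquad E_s(X)=\min\{\|w\|^2:Xw\in\mathcal D_s\}.$$
The set $\mathcal D_s$ is a product of closed convex *branches*, one for each pattern. Hence a feasible cell has a unique minimizer.

If $Xw\in\mathcal D_s$, the arithmetic–geometric mean inequality gives $\sigma(\hat w)\ge\|w\|^{-K}$. Conversely, $w_i=\sqrt n\,\sigma(\hat w)^{-1/K}\hat w_i$ is feasible and gives equality. So the jamming points are exactly the cell minimizers, and their *energy* is $E=\|w\|^2=\sigma^{-2/K}$.

Since $2w$ is strictly feasible, a minimizer has Lagrange multipliers $\pi_\mu\ge0$ supported on its contact set $S$. With $y=Xw$, they define the forces $f$:
$$w=X^{\mathsf T}f,\qquad f_{\mu i}=\pi_\mu/y_{\mu i},\qquad K\sum_\mu\pi_\mu=|w|^2. \tag{1}$$

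The *depth* $d_\mu$ is the largest $d$ for which $y_\mu-d\,s_\mu$ lies in its branch. It is 1-Lipschitz in $y_\mu$ and vanishes exactly on contacts. Also $\prod_iy_{\mu i}\ge(1+d_\mu)^K$. Therefore, when $\sigma\ge\sigma_0$,
$$C_h(a)\le\rho(a/\sigma_0),\qquad\text{where }\ \rho(a):=\frac1N\#\{\mu:0<d_\mu\le a\}. \tag{2}$$

### Repairing a small violation

Call $X$ *good* if $\|X\|_{\rm op}\le C_0$ and $\|X^{\mathsf T}\phi\|\ge\|\phi\|/2$ for all $\phi$ supported on at most $2\kappa N$ patterns. For suitable constants $C_0$ and $\kappa$, this standard restricted isometry property holds w.o.p. [13].

Call a jamming point *regular* if $X$ is good and $\sigma\ge\sigma_0$. Since $|y_\mu|\ge1$, a regular point has $c\le E\le C$ and $\|y\|\le C$.

**Lemma 1.** *Let $X$ be good, let $y\in\mathcal D_s$, and suppose $\|y\|,\|v\|\le C$. If $r=\|Xv-y\|$ is small, then*
$$E_s(X)\le\|v\|^2+Cr .$$
*Moreover, every regular jamming point has $c\le\|f_i\|\le C$ for each $i$.*

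*Proof.* We use a Kashin decomposition [14]. Choose a constant $L$ so that $T=\{\mu:|y_\mu|>L\}$ has at most $\kappa N$ elements. Off $T$ we have $|y_{\mu i}|\ge L^{1-K}$.

Given $\phi$, remove its components on $T$ and its $\kappa N$ largest other components. What is left has norm at most $\kappa^{-1/2}N^{-1}\sum_{\mu\notin T}|\phi_\mu|$. Applying goodness to the removed part gives
$$\|\phi\|\le C\Big(\|X^{\mathsf T}\phi\|+\frac1N\sum_{\mu\notin T}|\phi_\mu|\Big). \tag{3}$$
Taking $\phi=f$ and using (1) gives $\|f\|\le C$. The lower bound follows from $w_i=X_i^{\mathsf T}f_i$.

The bracket in (3) is the support function of $\{Xu+e:\|u\|\le1,\ \max_\mu|e_\mu|\le1,\ e_T=0\}$. Hence $Xv-y=Xu+e$ with $\|u\|+\max_\mu|e_\mu|\le Cr$ and $e_T=0$. Then $X(v-u)=y+e$, so $(1+Cr)(v-u)$ is feasible. ∎

### Counting formula

We need a Kac–Rice formula; see [15] for related counts. Let $\Pi_s$ be the projection onto $\mathcal D_s$. For $x\in\mathbb R^{MK}$ with no $x_\mu$ on the boundary of its branch, put
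$$y=\Pi_s(x),\qquad f=y-x,\qquad P=D\Pi_s(x),\qquad Q=I-P .$$
The matrix $P$ is symmetric and block diagonal in $\mu$, with $0\le P\le I$. Its block is the identity where $f_\mu=0$, and annihilates $f_\mu$ otherwise.

For $\tau\ge0$ and $\lambda>0$ consider
$$Xw=y-\tau f,\qquad X^{\mathsf T}f=\lambda w. \tag{4}$$
At $\tau=0$ these equations describe the jamming point of the cell. At $\tau>0$ they describe the minimizer of the strictly convex function $\lambda|w|^2+\operatorname{dist}(Xw,\mathcal D_s)^2/\tau$, so they have at most one solution per cell.

A *datum* is $\omega=(s,x,\hat w,G)$, where $G_i\hat w_i=0$ and $G_i^{\mathsf T}f_i=0$. If $f_i\cdot(y_i-\tau f_i)>0$ for every $i$, it solves (4) with
$$|w_i|^2=\frac{f_i\cdot(y_i-\tau f_i)}\lambda,\qquad X_i^{\tau,\lambda}(\omega)=G_i+\frac{(y_i-\tau f_i)\hat w_i^{\mathsf T}}{|w_i|}. \tag{5}$$
Let $d\omega$ be counting measure in $s$, Lebesgue measure in $x$ and uniform probability in $\hat w$. For $G_i$ it is the law of $X_i$ projected onto the subspace above.

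**Lemma 2.** *For measurable $F\ge0$,*
$$\mathbb E\sum_{\omega:\,X^{\tau,\lambda}(\omega)=X}F(\omega)=\int F\,p_{\tau,\lambda}\,d\omega .$$
*Here, with $X$ and $w$ given by (5) and $a_n=\frac12|S^{n-1}|(n/2\pi)^{(M+n-1)/2}$,*
$$p_{\tau,\lambda}=\det\!\big(P+\tau Q+\lambda^{-1}Q^{1/2}XX^{\mathsf T}Q^{1/2}\big)\prod_i\frac{a_n\lambda^{n-1}|w_i|^{n-M-1}}{|f_i|^{n-1}}\,e^{-\frac{n|y_i-\tau f_i|^2}{2|w_i|^2}}. \tag{6}$$

*Proof.* Give each block its own variable $\lambda_i$, forming a diagonal matrix $\Lambda$. The derivative of (4) in $(x,w)$ is
$$\begin{pmatrix}-(P+\tau Q)&X\\X^{\mathsf T}Q&\Lambda\end{pmatrix}.$$
Its absolute determinant is $\det\Lambda\cdot\det(P+\tau Q+Q^{1/2}X\Lambda^{-1}X^{\mathsf T}Q^{1/2})$.

By the coarea formula, we may integrate this determinant against the delta function of (4) in either order. Integrating first over $(x,w)$ counts solutions.

To integrate first over $(X,\Lambda)$, write $X_i=a\hat w_i^{\mathsf T}+f_ib^{\mathsf T}/|f_i|+G_i$ with $b\perp\hat w_i$. The equations fix $a=(y_i-\tau f_i)/|w_i|$, $b=0$ and $\lambda_i$. These three conditions contribute $|w_i|^{-M}$, $|f_i|^{1-n}$ and $|w_i|^{-1}$, times the Gaussian density of $(a,b)$.

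Pass to polar coordinates in $w_i$, and replace $|w_i|$ by $\lambda_i$, which contributes $|w_i|/2\lambda_i$. This gives (6) for almost every $\Lambda$. The formula identifies the Jacobian of (5), which is continuous in $\Lambda$, so it holds for all $\Lambda$. ∎

Solutions with some $x_\mu$ on the boundary occur only for a null set of matrices, by dimension counting. By Sard's theorem, solutions at $\tau=0$ are almost surely isolated. The multipliers of a cell form a convex set, so they are almost surely unique.

Thus $\mathsf m=p_{0,1}\,d\omega$ is the expected counting measure of jamming points. From now on $X$, $w$ and $E$ attached to a datum refer to $(\tau,\lambda)=(0,1)$.

## II. Soft modes

Given a set $A$ of patterns and unit vectors $\nu_\mu\in\mathbb R^K$, define the $|A|\times N$ matrix $J$ by $(Ju)_\mu=\nu_\mu\cdot(Xu)_\mu$. Put
$$R=\frac\tau N\operatorname{tr}(JJ^{\mathsf T}+\tau)^{-1},\qquad \tilde R=\frac\tau N\operatorname{tr}(J^{\mathsf T}J+\tau)^{-1}=R+1-\frac{|A|}N .$$

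**Lemma 3.** *Fix small $\tau,\vartheta>0$. W.o.p. the following hold for all $A$ and $\nu$.*

*(a) If $|A|\ge(1-\tau)N$, then $R\ge c\sqrt\tau$.*

*(b) If $|A|\le N$ and all $\nu_{\mu i}^2\ge\vartheta$, then $J^{\mathsf T}J$ has at most $2(N-|A|)+2N\sqrt{\tau/\vartheta}$ eigenvalues in $[0,\tau]$.*

*Proof.* First fix $A$ and $\nu$. Denote the two resolvents by $\mathsf G$ and $\tilde{\mathsf G}$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}J^{\mathsf T}\mathsf GJ=\sum_{\mu,j}\operatorname{Var}(J_{\mu j})\;\mathbb E\big[\tau\,\mathsf G_{\mu\mu}\tilde{\mathsf G}_{jj}-(\mathsf GJ)_{\mu j}^2\big].$$
The left side equals $|A|-N\,\mathbb ER$. The subtracted terms sum to $O(1/\tau)$. The variances are $K\nu_{\mu i}^2/N$.

The function $R$ is $C_\tau N^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm. A deviation of fixed size from its mean therefore has probability $e^{-c'N^2}$. This survives a union bound over $A$ and over a $1/N$-net of the $\nu_\mu$, which involves $e^{O(N\log N)}$ choices. On $\|X\|_{\rm op}\le C_0$ we obtain, uniformly and up to an arbitrarily small fixed error,
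$$\min_{\mu,i}\nu_{\mu i}^2\cdot\frac{KR\tilde R}\tau\ \le\ \frac{|A|}N-R\ \le\ \frac{KR\tilde R}\tau .$$

In case (a), $\tilde R\le R+\tau$, and the right inequality gives the claim. In case (b), $R\le\tilde R$, so the left inequality gives $R\le\sqrt{\tau/\vartheta}$. The number of eigenvalues in $[0,\tau]$ is at most $2N\tilde R$. ∎

The next lemma says that motions preserving almost $N$ contacts look low-dimensional on any small set of other patterns.

**Lemma 4.** *Let $K=2$, let $\zeta>0$ be small, and put $\ell=\log(1/\zeta)$ and $k=2\lceil\ell^7\rceil$. W.o.p. the following holds for all disjoint $A,T$ and all $\nu$ satisfying*
$$(1-\sqrt\zeta)N\le|A|\le N,\qquad|T|\le\sqrt\zeta N,\qquad\nu_{\mu i}^2\ge\zeta^2 .$$
*There is a subspace $H$ of dimension at most $k/2$ such that, for every $u$,*
$$\min_{b\in H}\|(Xu)_T-b\|\le C\ell^{-3}\|u\|+C\zeta^{-2}\|Ju\|.$$

*Proof.* Fix $A,T,\nu$. Let $U$ be spanned by the eigenvectors of $J^{\mathsf T}J$ with eigenvalue at most $\zeta^4$. On the event of Lemma 3(b), $\dim U\le C\sqrt\zeta N$. The component of $u$ orthogonal to $U$ has norm at most $\zeta^{-2}\|Ju\|$.

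Condition on the patterns in $A$. The map $u\mapsto(Xu)_T$ on $U$ is then Gaussian, with expected operator norm at most $C\zeta^{1/4}$. The Euclidean norm of its top $k/2$ singular values is 1-Lipschitz in the entries of $X$. It therefore exceeds $C\sqrt k\,\zeta^{1/4}+C_1\sqrt\ell$ with probability at most $e^{-C_1^2\ell n/2}$.

Outside this event, all remaining singular values are at most $C\zeta^{1/4}+C\sqrt{\ell/k}\le C\ell^{-3}$. Take $H$ to be the span of the top $k/2$ left singular vectors.

For $C_1$ large, we can take a union bound over $A$, $T$ and a $\zeta^3$-net of admissible $\nu$, since there are $e^{C\ell N}$ choices. Passing from the net to general $\nu$ adds at most $C\zeta\|u\|$. ∎

## III. Deformations of the patterns

A *move* sends a regular datum with matrix $X$ injectively to a solution of (4), with $\lambda=1$ and a matrix $\tilde X$. It has *size* $r$ if $\|\tilde X-X\|_{\rm op}\le r$. It has *gain* $g$ if its Jacobian times the new density (6) is at least $e^{gN}p_{0,1}$.

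### Softening

Keep $\omega$ fixed and set $\tilde X=X^{\tau,1}(\omega)$, with $\tau$ small. By Lemma 1 the size is $C\tau$, and the product in (6) changes by a factor $e^{O(\tau N)}$.

For the determinant, let $B=P+Q^{1/2}XX^{\mathsf T}Q^{1/2}$. It is positive definite $\mathsf m$-almost everywhere. Let $V$ be the span of the contact normals $\nu_\mu=f_\mu/|f_\mu|$, $\mu\in S$. On $V$ we have $P=0$ and $Q=I$, so the compression of $B$ to $V$ is $JJ^{\mathsf T}$. In particular $|S|\le N$.

The matrix $Q$ dominates the projection onto $V$, and $(B^{-1})_{VV}\ge(B_{VV})^{-1}$. Hence
$$\log\frac{\det(B+\tau Q)}{\det B}\ \ge\ \log\det\big(I+\tau(JJ^{\mathsf T})^{-1}\big)\ \ge\ NR .$$
Replacing $X$ by $\tilde X$ changes $B+\tau Q$ by a matrix of rank at most $2K$. Both matrices lie between $\tau I$ and $CI$, so the determinant decreases by at most a factor $(C/\tau)^{2K}$.

On the event of Lemma 3(a), we conclude that
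$$|S|\ge(1-\tau)N\quad\Longrightarrow\quad\text{softening has size }C\tau\text{ and gain }c\sqrt\tau. \tag{7}$$

### Opening

Fix a small $a$ and $L\in[4,\infty]$. For each non-contact pattern, translate $x_\mu=y_\mu$ along $s_\mu$ so that its depth $d$ becomes
$$d+\min\Big\{d,\frac{(La-d)_+}{L-1}\Big\}.$$
For $L=\infty$ this means $d+\min(d,a)$.

This map is increasing. Its slope is $2$ below $a$, at least $e^{-2/L}$ between $a$ and $La$, and $1$ beyond. It leaves $f$, $w$, $G$ and the determinant in (6) unchanged, because $Q$ vanishes on the moved patterns. Only the Gaussian factor in (6) changes. So if $\rho(La)\le\bar\rho$, opening has
$$\text{size }r=Ca\sqrt{\bar\rho}\qquad\text{and gain }\ \rho(a)\log2-2\bar\rho/L-Cr. \tag{8}$$
We may always take $\bar\rho=\alpha$.

### Planting

After a move, raise $\lambda$ from $1$ to $(1+t)^2$, where $t\ge0$ is small. By (5), the matrix becomes
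$$Y=\tilde X\Gamma,\qquad\Gamma_i=I+t\,\hat w_i\hat w_i^{\mathsf T}.$$
Since $YY^{\mathsf T}\ge\tilde X\tilde X^{\mathsf T}$, the density (6) decreases by at most a factor $e^{CtN}$.

Let $\mathcal B$ be a set of regular data on which the move has gain $g$. The *fibre* $\mathcal F(Y)$ consists of the data in $\mathcal B$ that are sent to $Y$. Lemma 2 gives, for any weight $W\ge0$ and with $Y$ distributed like $X$,
$$\int_{\mathcal B}W\,d\mathsf m\ \le\ e^{-(g-Ct)N}\;\mathbb E\sum_{\omega\in\mathcal F(Y)}W(\omega). \tag{9}$$
By uniqueness in (4), different members of a fibre almost surely lie in different cells. Inequality (9) is a continuous form of the familiar multivalued-map counting argument.

## IV. Edwards ensembles

*Proof of Theorem 2.* In this section constants may depend on $\Phi$.

(i) Take $t=0$. Let $W(\omega)$ be the probability of sampling $\omega$, given its own matrix $X$.

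If $\omega$ and $\omega'$ lie in one fibre of a move of size $r$, then $\|X-X'\|_{\rm op}\le2r$. Applying Lemma 1 in both directions gives $|E_{s'}(X)-E'|\le Cr$. The partition function of $X$ is therefore at least $e^{-CrN}\sum_{\omega'\in\mathcal F}e^{N\Phi(\sigma')}$. It follows that
$$\sum_{\omega\in\mathcal F}W(\omega)\le e^{CrN}.$$
By (9), the sampled point lies in $\mathcal B$ with probability at most $e^{-(g-Cr)N}$.

Apply this first to softening, with $\mathcal B$ the regular data that have $z\ge1-\tau$ and whose matrix satisfies Lemma 3(a). The exponent $c\sqrt\tau-C\tau$ is positive for small $\tau$.

Apply it next to opening with $L=\infty$, with $\mathcal B$ the regular data that have $\rho(a)>C_1a$. The exponent $(C_1\log2-C)a$ is positive for large $C_1$. Together with (2), this proves (i) for small $a$. For other $a$ the bound is trivial.

(ii) There are at most $2^{KM}$ cells. So when $\sigma_*\ge\sigma_0$, the sampled margin exceeds a positive constant with probability tending to one. The upper bound then follows from (i).

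For the lower bound, delete the last pattern. Each remaining cell has at most $2^{K-1}$ extensions, none with a larger margin. The full partition function is thus at most $2^{K-1}$ times the reduced one.

A jamming point of the reduced problem remains a jamming point, with the same weight, if its last gap lies in $(0,a]$. The product of its last $K$ fields is a product of fresh standard Gaussians, whose density is bounded below on compact subsets of $(0,\infty)$. The margin sampled in the reduced problem lies in such a set with probability tending to one. Hence $\mathbb P(0<\Delta_M\le a)\ge ca$, and exchangeability of the patterns finishes the proof. ∎

## V. Contact number at the SAT/UNSAT transition

In this section and the next, $K=2$. Call a datum *$u$-optimal* if $E\le\min_sE_s(X)+u$.

### Colliding optima are close

**Lemma 5.** *Apply a move of size $r$ and planting of strength $t$ to regular $r$-optimal data, with $t$ and $r/t$ small. Each fibre splits into at most four classes. For $\omega,\omega'$ in one class there is $v$ with*
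$$\|Xv-y'\|\le Cr,\qquad\|v-w\|^2+\|y'-y\|^2\le Cr/t .$$
*The two cells differ on at most $CNr/t$ patterns. Consequently*
$$|\mathcal F|\le\exp\big(CN(r/t)\log(t/r)\big).$$

*Proof.* Put $q_i=\hat w_i\cdot\hat w_i'$ and $\Theta=\sum_i(1-q_i^2)$, and define $v=\Gamma w'/(1+t)$. From $\tilde X\Gamma=\tilde X'\Gamma'$ we get
$$\tilde Xv=\tilde X'w',\qquad|v_i|^2=|w_i'|^2\Big(q_i^2+\frac{1-q_i^2}{(1+t)^2}\Big). \tag{10}$$
Thus $\|Xv-y'\|\le Cr$ and $\|v\|^2\le E'-ct\Theta$. Near-optimality of $\omega$ and Lemma 1 give
$$E-r\le E_{s'}(X)\le E'-ct\Theta+Cr .$$
The same holds with $\omega$ and $\omega'$ exchanged. Hence $\Theta\le Cr/t$ and $|E-E'|\le Cr$.

Classify the members of the fibre by the signs of their two overlaps with a fixed member. Within a class, all $q_i$ are close to $+1$. Since $\|v-w'\|\le Ct\sqrt\Theta$, we obtain
$$\|v-w\|+\|y'-y\|\le C(\sqrt\Theta+r). \tag{11}$$
The two branches of $y_1y_2\ge1$ are at distance $\sqrt8$. So the cells differ on at most $N\|y'-y\|^2/8$ patterns. Counting subsets of that size bounds $|\mathcal F|$. ∎

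**Lemma 6.** *For each small fixed $a$, w.o.p. every regular $a$-optimal jamming point has $\rho(a)\le a^{1/3}$.*

*Proof.* Use opening with $L=\infty$, and take $t=\sqrt a$. By (8), (9) with $W=1$, and Lemma 5, the expected number of exceptions is at most
$$\exp\!\big[-N\big(a^{1/3}\log2-C\sqrt a\log(1/a)\big)\big].\qquad∎$$

### Proof of Theorem 1(i)

Take $\zeta$ small, with $\ell$ and $k$ as in Lemma 4. Set
$$\delta=\zeta^{12},\qquad\tau=\delta^2,\qquad t=c_1\delta .$$
Let $\mathcal B$ consist of the regular $\tau$-optimal data with $|S|\ge(1-\tau)N$ and $\rho(\zeta^3)\le\zeta$, whose matrix satisfies Lemmas 3(a) and 4. By those lemmas and Lemma 6, it suffices to show that $\mathsf m(\mathcal B)$ is exponentially small. We can then take $\varepsilon=\tau\min(1,\sigma_0^2)$.

Apply softening and planting. For a small constant $c_1$, independent of $\zeta$, (7) gives $g-Ct\ge c\delta$. We will prove that
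$$|\mathcal F|\le\exp\big(C\delta N/\ell+o(N)\big). \tag{12}$$
For $\ell$ large, (9) with $W=1$ then completes the proof.

Fix one class of a fibre and a reference member $\omega$, with matrix $X$. For each $\omega'$ in the class, let $v'$ be the vector given by Lemma 5. Thus $\|Xv'-y'\|\le C\tau$ and $\|v'-w\|+\|y'-y\|\le C\sqrt\delta$.

*Step 1: shared contacts.* Define
$$A(\omega')=\{\mu\in S\cap S':\ |y'_\mu-y_\mu|\le\zeta^3,\ |y_\mu|^2\le1/\zeta\}.$$
At most $C\delta\zeta^{-6}N$ patterns violate the first inequality, and at most $C\zeta N$ violate the second. A pattern of $S'\setminus S$ that satisfies the first has $0<d_\mu\le\zeta^3$, and there are at most $\zeta N$ such patterns. Therefore
$$|A(\omega')|\ge(1-C\zeta)N .$$

On this set the normals $\nu_\mu=(y_{\mu2},y_{\mu1})/|y_\mu|$ satisfy $\nu_{\mu i}^2\ge\zeta^2$. Both $y_\mu$ and $y'_\mu$ have product one, so
$$|\nu_\mu\cdot(y'_\mu-y_\mu)|\le|y'_\mu-y_\mu|^2\le\zeta^3|y'_\mu-y_\mu| .$$
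For the matrix $J$ built on any subset of $A(\omega')$, this gives
$$\|J(v'-w)\|\le C\zeta^3\sqrt\delta. \tag{13}$$

*Step 2: a large class contains many independent differences.* We try to choose pairs $(\omega_j',\omega_j'')$ in the class, for $j=1,\dots,k$. Write $b_j=y_j'-y_j''$. Let $T_j$ be the set of patterns on which the two cells differ. Let $\phi_j$ be the restriction of $b_j$ to $T_j$, normalized to $\|\phi_j\|=1$. We require
$$|T_j|\ge\delta N/\ell^2,\qquad|\langle\phi_i,b_j\rangle|\le1/N\quad\text{for }i<j. \tag{14}$$

Suppose that no pair is available at step $j$. Partition the class according to the values $\langle\phi_i,y'\rangle$, $i<j$, to accuracy $1/N$. There are at most $(CN)^k$ parts. Within a part, any two cells differ on fewer than $\delta N/\ell^2$ patterns. So each part has at most
$$\exp\big(CN\delta\ell^{-2}\log(\ell^2/\delta)\big)\le e^{C\delta N/\ell}$$
members, and the class obeys (12).

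*Step 3: there cannot be $k$ such pairs.* Suppose there are. Put $T=\bigcup_jT_j$, and let $A$ be the intersection of the $2k$ sets $A(\omega_j')$ and $A(\omega_j'')$. These sets all lie in $S$, and $|S|\le N$. Hence
$$|A|\ge(1-Ck\zeta)N,\qquad|T|\le Ck\delta N .$$
On $A$ all the chosen cells agree with the cell of $\omega$, so $A\cap T=\emptyset$. Thus Lemma 4 applies when $\zeta$ is small.

Apply it to $u_j=v_j'-v_j''$, using (13) and $\|Xu_j-b_j\|\le C\tau$. The $k$ vectors $(b_j)_T$ have norm at most $C\sqrt\delta$. They lie within $C\sqrt\delta\,\ell^{-3}$ of a single subspace of dimension at most $k/2$.

Consider the matrix with these columns, in the normalized inner product. The sum of all its squared singular values is at most $Ck\delta$. By the Eckart–Young theorem, the sum of the $k/2$ smallest is at most $Ck\delta\ell^{-6}$. Applying the arithmetic–geometric mean inequality to each half bounds the volume of the parallelotope spanned by the columns:
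$$\mathrm{Vol}\le(C\delta\ell^{-3})^{k/2}.$$
Here $C$ does not depend on $\zeta$.

On the other hand, the $\phi_i$ are unit vectors supported on $T$. By Hadamard's inequality, $\mathrm{Vol}\ge|\det(\langle\phi_i,b_j\rangle)|$. By (14), this matrix is triangular up to entries of size $1/N$. Its diagonal entries are $\|(b_j)_{T_j}\|\ge\sqrt{8\delta}/\ell$. Therefore
$$\mathrm{Vol}\ge(8\delta\ell^{-2})^{k/2}-o(1).$$
For $\ell$ large the two bounds are incompatible. This proves (12). ∎

## VI. Gap distribution at the SAT/UNSAT transition

Hypostaticity leaves room to repair a violation without disturbing the contacts, which improves Lemma 1.

Take $\varepsilon$ from Theorem 1(i), and fix a small $a_0\le(\varepsilon/2)^3$. By Theorem 1(i) and Lemma 6, w.o.p. every regular optimum satisfies
$$|A|\le(1-\varepsilon/2)N,\qquad\text{where }A=\{\mu:d_\mu\le a_0\}. \tag{15}$$

**Lemma 7.** *Outside a set of $\mathsf m$-measure $e^{-N}$, every regular datum satisfying (15) has the following property. Suppose that $Xv=y^\circ-b$, where $y^\circ\in\mathcal D_{s'}$, $\|v-w\|\le1$, $b$ vanishes on $S$, and $\|b\|\le r$ with $r$ small. Then*
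$$E_{s'}(X)\le\|v\|^2+Cr\,(\|v-w\|+r).$$

*Proof.* Let $V$ be the span of the normals $\nu_\mu=(y_{\mu2},y_{\mu1})/|y_\mu|$ for $\mu\in A$. Put $\kappa'=\varepsilon/20$. Choose a constant $L_0$ so that $T_0=\{\mu:|y_\mu|>L_0\}$ has at most $\kappa'N$ elements. Write $\mathbb R^T$ for the vectors supported on the patterns in $T$.

*Step 1: conditioning.* We show that, outside the exceptional set,
$$\|\phi\|\le C\|X^{\mathsf T}\phi\|\qquad\text{for all }\phi\in V+\mathbb R^T,\ \ T\supset T_0,\ \ |T|\le2\kappa'N. \tag{16}$$

Fix $s,x,\hat w,T$, so that only $G$ is random. Let $U_i\subset\mathbb R^M$ be spanned by $f_i$ and the coordinate vectors of $T$. Decompose orthogonally
$$\phi_i=\psi_i+\chi_i+c_if_i,\qquad\psi_i\perp U_i,\qquad\chi_i\in U_i\cap f_i^\perp .$$

Off $T$, the second block of $\phi$ is obtained from the first by multiplying by $y_{\mu1}/y_{\mu2}\in[L_0^{-2},L_0^2]$. The same is true of $f$. Since $|\psi_i|=\min_c|(\phi_i-cf_i)_{T^c}|$, the norms $|\psi_1|$ and $|\psi_2|$ are comparable. The pair $\psi=(\psi_1,\psi_2)$ ranges over a space of dimension at most $|A|$.

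Let $\mathsf P_i$ project onto the orthogonal complement of $\hat w_i$ and $G_i^{\mathsf T}U_i$. The two ranks sum to at least $(1-\varepsilon/4)N$. Also, $\mathsf P_i$ is independent of the restriction of $G_i^{\mathsf T}$ to $U_i^\perp$. For a fixed $\psi$ with $|\psi|=1$ and a small $\xi>0$, the Gaussian small-ball estimate gives
$$\mathbb P\big(|(\mathsf P_iG_i^{\mathsf T}\psi_i)_{i=1,2}|\le2\xi\big)\le C^N\xi^{(1-\varepsilon/4)N}.$$
A net of mesh $\xi/C_0$ has at most $(C/\xi)^{|A|}$ points. So the probability that $\|G\|_{\rm op}\le C_0$ and this map of $\psi$ has a singular value below $\xi$ is at most $C^N\xi^{\varepsilon N/4}$.

The same argument gives the same bound for $G_i^{\mathsf T}$ on $U_i\cap f_i^\perp$, whose dimension is at most $2\kappa'N$.

On regular data, (6) and Lemma 1 give $p_{0,1}\le C^N$ and $\|x\|\le C$. The corresponding volume in $(s,x)$ and the number of sets $T$ are also at most $C^N$. For a small enough constant $\xi$, all the failures together therefore have $\mathsf m$-measure at most $e^{-N}$.

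Outside them we bound the three parts of $\phi$ in turn by $C\|X^{\mathsf T}\phi\|$.

- For $\psi$, use $\mathsf P_iX_i^{\mathsf T}\phi_i=\mathsf P_iG_i^{\mathsf T}\psi_i$.
- For $\chi_i$, use that the component of $X_i^{\mathsf T}\phi_i$ orthogonal to $\hat w_i$ is $G_i^{\mathsf T}(\psi_i+\chi_i)$.
- For $c_if_i$, use $X_i^{\mathsf T}f_i=w_i$, with $\|w_i\|\ge c$ and $\|f_i\|\le C$.

This proves (16).

*Step 2: decomposition.* For arbitrary $\phi$, let $\phi^\perp$ be its component orthogonal to $V+\mathbb R^{T_0}$. Form $T$ by adding to $T_0$ the $\kappa'N$ patterns where $\phi^\perp$ is largest. As in Lemma 1, (16) gives
$$\|\phi\|\le C\Big(\|X^{\mathsf T}\phi\|+\frac1N\sum_\mu|\phi^\perp_\mu|\Big).$$
By duality we can write $b=Xu+e$, with
$$\|u\|+\max_\mu|e_\mu|\le Cr,\qquad e\perp V,\qquad e_{T_0}=0 .$$

*Step 3: repair.* We have $X(v+u)=y^\circ-e$. Since $f\in V$ is supported on $S$,
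$$\langle w,u\rangle=\langle f,b-e\rangle=0 .$$
Hence $\|v+u\|^2\le\|v\|^2+Cr(\|v-w\|+r)$.

We claim that $y^\circ_\mu-e_\mu$ lies within $Cr(|y^\circ_\mu-y_\mu|+r)$ of the branch containing $y^\circ_\mu$. This is immediate if $\mu\in T_0$ or $|y^\circ_\mu-y_\mu|\ge a_0/2$. Otherwise $y_\mu^\circ$ and $y_\mu$ are bounded and lie in the same branch, and there are two cases.

- If $\mu\notin A$, the depth of $y^\circ_\mu-e_\mu$ is at least $a_0/2-Cr>0$.
- If $\mu\in A$, then $\nu_\mu\cdot e_\mu=0$. The product of the two coordinates of $y^\circ_\mu-e_\mu$ is then at least $1-|y^\circ_\mu-y_\mu||e_\mu|-|e_\mu|^2$, and a small rescaling returns the point to the branch.

This proves the claim. Since $\|y^\circ-y\|\le C\|v-w\|+r$, Lemma 1 applied to $v+u$ finishes the proof. ∎

### Proof of Theorem 1(ii)

Apply an opening of size $r$ to regular optima that satisfy (15) and Lemma 7, and plant with $t=r^{2/3}$.

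Take $\omega,\omega'$ in one class of a fibre. By (10), $Xv=y^\circ-b$, where $y^\circ=\tilde X'w'\in\mathcal D_{s'}$ and $b=(\tilde X-X)v$. Opening does not change contact patterns, so $b$ vanishes on $S$. Lemma 7 and (11) give
$$E\le E_{s'}(X)\le E'-ct\Theta+Cr(\sqrt\Theta+r).$$
Adding the same inequality with $\omega$ and $\omega'$ exchanged yields $\Theta\le C(r/t)^2=Cr^{2/3}$. As in Lemma 5,
$$|\mathcal F|\le\exp\big(CNr^{2/3}\log(1/r)\big).$$

By (8) and (9), we obtain the following implication for each small $a$ and each fixed, bounded $\bar\rho>0$. If w.o.p. all regular optima have $\rho(La)\le\bar\rho$, then w.o.p. they all have
$$\rho(a)\log2\le\frac{2\bar\rho}L+Cr^{2/3}\log\frac1r,\qquad r=Ca\sqrt{\bar\rho}. \tag{17}$$

Choose $L\ge4$ with $2L^{-\eta}\le1/4$. For a small $a_1$, put $B=\max(\alpha,1)\,a_1^{\eta-1}\ge1$. We show by induction on $j$ that w.o.p. $\rho(a)\le Ba^{1-\eta}$ at $a=a_1L^{-j}$.

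The case $j=0$ is trivial. For the inductive step, use $\bar\rho=B(La)^{1-\eta}$ in (17). Its right side is at most
$$Ba^{1-\eta}\Big(\frac14+CL^{1/3}a^{2\eta/3}\log\frac1a\Big)\le\frac12Ba^{1-\eta},$$
provided $a_1$ is small enough. Since $\log2>1/2$, the induction closes.

Any fixed $a$ is reached in finitely many steps. Monotonicity of $\rho$ and (2) give the theorem. ∎

## VII. Positive margin beyond α = 1

We check by a routine second moment that, for $K\ge2$ and $\alpha<\pi^2/8$, there is $\sigma_0>0$ such that $\sigma_*\ge\sigma_0$ w.o.p. For $K=2$ this value of $\alpha$ appears in the replica analysis of [10].

Let $\mathcal V$ be the fraction of weights with margin at least $\sigma$. Then
$$\frac{\mathbb E\mathcal V^2}{(\mathbb E\mathcal V)^2}=\mathbb E\,\Psi_\sigma(q)^M .$$
Here $q_i=\sin\varphi_i$ are the overlaps of two uniform points, and $\Psi_\sigma$ is the normalized probability that both points store one pattern. At zero margin,
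$$\Psi_0=1+\prod_i\frac{2\varphi_i}\pi\le1+\frac4{\pi^2K}\sum_i\varphi_i^2 .$$

The normalized indicator of $\{\prod_ih_i\ge\sigma\}$ has mean one and no Hermite component of degree one. It converges in $L^2$ as $\sigma\to0$. Hence $|\Psi_\sigma-\Psi_0|\le o_\sigma(1)|q|^2$, uniformly in $q$.

Each $\varphi_i$ has density at most $C\sqrt n\,e^{-(n-2)\varphi_i^2/2}$. The second moment ratio is therefore bounded when $4\alpha/\pi^2<1/2$ and $\sigma$ is small. This gives $\mathbb P(\sigma_*\ge\sigma)\ge c$.

By Gaussian isoperimetry, w.o.p. $X$ lies within any fixed Hilbert–Schmidt distance of a good matrix with $\sigma_*\ge\sigma$. Lemma 1 then gives $\sigma_*\ge\sigma/2$ w.o.p. ∎
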